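# Exact Detection of Logarithmically Many Change Points With a Fixed Convex Penalty Needs Cubically Many Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study exact change point detection, as the noise vanishes, for a piecewise constant signal of length $N$ observed through a sensing matrix. The estimator is least squares with a finite convex penalty that does not depend on the matrix, under any tuning for which the estimate converges to the signal. To cover all signals with at most $K$ change points and segments of length at least $\Delta\le N/16$, every such penalty needs at least $cN\min\{2^K,(N/\Delta)^2\}$ standard Gaussian measurements. The clustered LASSO attains this bound up to a logarithmic factor once $K\ge2\log_2(N/\Delta)$. For $\Delta=1$ and $\ln K\gg\ln\ln N$, the optimal number is asymptotic to $\frac13N^3\ln K$. For unrestricted signals, we also find exactly how far the Gram matrix may deviate from the identity: the threshold is $\sqrt{6/(N^3-N)}$.

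**Index Terms**—Change point detection, convex regularization, normalized fused LASSO, irrepresentable condition, sample complexity.

## I. INTRODUCTION

Regression coefficients ordered along a genome, a spectrum or a time axis are often modeled as piecewise constant, and the goal is to locate their jumps. The standard convex estimator, the fused LASSO (FL) [1], tends to insert false steps between jumps of equal sign, however weak the noise [2], [3]. Owrang et al. [4] removed this defect for direct observations. Their normalized FL (NFL) uses the concave weights $\sqrt{i(N-i)/N}$, which appear earlier for the group FL in [5], and it finds the exact change points as the noise vanishes. Hejný et al. [6] reached a similar conclusion for concave weights and independent regressors, with $N$ fixed and the number $n$ of measurements tending to infinity.

These results leave open how large $n$ must be, and whether a better penalty exists. One might expect a small $n$ to suffice. The LASSO finds a support of size $K$ from about $2K\ln(N-K)$ Gaussian measurements [7]. Total variation recovers the values of a piecewise constant signal from about $\sqrt{KN}$, up to logarithms [8]. Pattern recovery by a given penalty is treated in [9], [10], and the best penalty for noiseless recovery of signal values is studied in [11]. We know of no published superlinear lower bound for change point detection that covers all convex penalties.

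In this paper, we show that the required $n$ grows at least exponentially in $K$ until it reaches order $N^3/\Delta^2$, where $\Delta$ is the minimal segment length. For the signals of [4], where $\Delta=2$, allowing $2\log_2N$ change points already forces $n\ge cN^3$. We then determine sharp thresholds for larger $K$. Finally, with $\Delta=2$ and $K$ unrestricted, we show that NFL needs order $N^5\ln N$ measurements and that no fixed weights do better.

These sample size bounds concern the penalized estimate itself, with a penalty chosen before the sensing matrix is drawn. They do not apply to post-processing or to data-driven reweighting. For instance, thresholding the differences of the least squares estimate succeeds with $n=N$.

## II. FROM CONSISTENCY TO EXPANDING SETS

### A. Model

We observe
$$y=\Phi m^*+\sigma\epsilon,\qquad \Phi\in\mathbb R^{n\times N},\quad \epsilon\sim\mathcal N(0,I),\tag{1}$$
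and put $G=\Phi^T\Phi$. The change points of $m^*$ form the support of $Dm^*$, where $(Dm)_i=m_{i+1}-m_i$. A set of cuts $S\subseteq\{1,\dots,N-1\}$ is *admissible* if $|S|\le K$ and each of its segments has length at least $\Delta$. A signal is admissible if its change point set is.

For a convex $R:\mathbb R^N\to\mathbb R$, the estimate solves
$$\min_m\ \tfrac12\|y-\Phi m\|^2+\lambda R(m).\tag{2}$$
We call $R$ *consistent at* $(\Phi,m^*)$ if, for every $\eta>0$, the following has probability tending to one as $\sigma\to0$: for some $\lambda>0$, (2) has a unique solution, which lies within $\eta$ of $m^*$ and has the same change points. Thus $\lambda$ may be chosen by an oracle.

We say that $R$ *succeeds with $n$ measurements* if, for each admissible $m^*$, it is consistent with probability at least $0.9$ over a matrix $\Phi$ with independent $\mathcal N(0,1)$ entries. Let $n^*(N,K,\Delta)$ be the least $n$ with which some convex $R$ succeeds.

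Let $V_S$ be the space of vectors that are constant on the segments of $S$, and $P_S$ the orthogonal projector onto it. The centered ramp $r$ has entries $r_i=i-(N+1)/2$, so $\|r\|^2=(N^3-N)/12$. For $s\notin S$, let $h_{S,s}$ be the unit vector in $V_{S\cup\{s\}}\cap V_S^\perp$ that steps upward at $s$. It is supported on the segment that $s$ splits. If the two parts have lengths $a$ and $b$, then
$$r^Th_{S,s}=\tfrac12\sqrt{ab(a+b)}.\tag{3}$$
Norms without a subscript are Euclidean or spectral, $Q$ is the standard normal tail function, and $c,C$ are positive absolute constants that may vary between occurrences. We use standard convex analysis from [12].

### B. The Irrepresentable Condition for a General Penalty

For a subspace $V$ and $z\in V$, let $\xi(z)=\Phi^T\mu$, where $\mu$ is the minimum-norm solution of $P_V\Phi^T\mu=z$, if one exists. Then $\xi(z)=Gx$ for some $x\in V$, and $\xi(z)-z\perp V$. This is the linearized pre-certificate of [9]. Parts (a) and (b) below adapt the criteria of that paper to our notion of consistency.

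**Lemma 1.** Let $m^*$ have change point set $S$.

(a) Suppose that the restriction of $R$ to $V=V_S$ has gradient $z$ at $m^*$. If $R$ is consistent at $(\Phi,m^*)$, then $\xi(z)$ exists and lies in $\partial R(m^*)$.

(b) Let $R(m)=\|Fm\|_1$, and write the affine hull of $\partial R(m^*)$ as $z+V^\perp$ with $z\in V$. If $V\subseteq V_S$, $\Phi$ is injective and $\xi(z)$ is in the relative interior of $\partial R(m^*)$, then $R$ is consistent at $(\Phi,m^*)$.

(c) If $R$ is bounded above on $V_T$ for some $T\ne\emptyset$, then it is not consistent at any $(\Phi,0)$.

*Proof.* (a) Let $\hat m\in V_S$ solve (2) and lie within $\eta$ of $m^*$. Then $\hat\xi=\Phi^T(y-\Phi\hat m)/\lambda\in\partial R(\hat m)$. The vector $z'=P_S\hat\xi$ is a subgradient of the restriction of $R$, so $z'\to z$ uniformly as $\eta\to0$. Hence $z$ is in the range of $P_S\Phi^T$. With $\Pi$ the projector onto $(\Phi V_S)^\perp$,
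$$\hat\xi=\xi(z')+(\sigma/\lambda)\Phi^T\Pi\epsilon .$$
If $\xi(z)\notin\partial R(m^*)$, choose $v$ with $v^T\xi(z)>\max_{\xi\in\partial R(m^*)}v^T\xi$. For small $\eta$, upper semicontinuity of $\partial R$ forces $v^T\Phi^T\Pi\epsilon<0$. This event has probability at most $1/2$.

(b) Take $\lambda=\sqrt\sigma$ and $\hat m=m^*+x$, where $x\in V$ solves $P_VGx=\sigma P_V\Phi^T\epsilon-\lambda z$. As $\sigma\to0$ we have $\hat m\to m^*$, and eventually $\hat m$ has the same change points and subdifferential as $m^*$. Moreover, $\hat\xi\in z+V^\perp$ and $\hat\xi\to\xi(z)$. So $\hat m$ is eventually the unique solution.

(c) Such an $R$ is invariant under translations by $V_T$. If $\Phi$ is not injective on $V_T$, no solution is unique. Otherwise, a constant solution requires the projection of $y$ onto $\Phi V_T$ to be a multiple of $\Phi\mathbf 1$, which has probability zero. $\square$

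We need two facts about $\xi(z)$. First, let $\Phi$ be Gaussian. If $\dim V\le n$, then $\|\mu\|^2$ is distributed as $\|z\|^2/\chi^2$, where $\chi^2$ is chi-squared with $n-\dim V+1$ degrees of freedom. Conditioning on $\Phi P_V$, as in [7], gives
$$\xi(z)\overset{d}{=}z+\|z\|P_V^\perp g/\chi,\tag{4}$$
with $g\sim\mathcal N(0,I_N)$ independent of $\chi$. If $\dim V>n$ and $z\neq0$, then $\xi(z)$ almost surely does not exist.

Second, if $\|G-I\|\le\delta<1$, the angle between $Gx$ and $x$ has sine at most $\delta$. Therefore
$$\|\xi(z)-z\|\le\frac{\delta}{\sqrt{1-\delta^2}}\|z\|.\tag{5}$$

### C. Expanding Sets

We call a compact convex set $\mathcal Z$ *$(\tau,M)$-expanding* if the following hold for every admissible $S$.

- **(E1)** $P_S\mathcal Z\subseteq\mathcal Z$, and $P_S\mathcal Z\ne\{0\}$ if $S\ne\emptyset$.
- **(E2)** For every $z\in\mathcal Z\cap V_S$ and orthonormal $v_1,\dots,v_M\in V_S^\perp$, there are $i$ and $e\in V_S^\perp$ with $z+e\in\mathcal Z$ and $v_i^Te\ge\tau\|z\|$.

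The set $-\mathcal Z$ then has the same property.

**Lemma 2.** Let $\mathcal Z$ be the polar of $\{m:R(m)\le R(0)+1\}$.

(a) If $R$ succeeds with $n$ measurements, then $\mathcal Z$ is $(q_M/\sqrt n,M)$-expanding for every $M\ge1$, where $q_M=Q^{-1}(1/(4M))$.

(b) If $R$ is consistent for all admissible signals and all $\Phi$ with $\|G-I\|\le\delta$, where $0<\delta<1$, then $\mathcal Z$ is $(\delta/\sqrt{1-\delta^2},1)$-expanding.

*Proof.* The set $\mathcal Z$ is compact, convex and contains $0$. If $P_S\mathcal Z=\{0\}$, then $R\le R(0)+1$ on $V_S$, which Lemma 1(c) excludes for $S\neq\emptyset$. Fix an admissible $S$ with $V_S\ne\mathbb R^N$, and let $\tau$ be the claimed parameter.

In case (a) we have $\dim V_S\le n$. Otherwise Lemma 1(a) would make $R$ constant on $V_S$, contrary to Lemma 1(c). Put $\zeta=P_S^\perp g/\chi$ as in (4). In case (b), let $\zeta\in V_S^\perp$ be any fixed vector of norm $\tau$. We claim that for every $m\in V_S$ there is $z\in V_S$ with
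$$\Pr\big(z+\|z\|\zeta\in\partial R(m)\big)\ge0.9.\tag{6}$$

Lemma 1(a) applies at almost every $m\in V_S$. In case (a), it gives (6) there by (4). In case (b), take $G=I$ if $z=0$. Otherwise, let $G-I$ act as
$$\delta\begin{bmatrix}-\delta&\sqrt{1-\delta^2}\\ \sqrt{1-\delta^2}&\delta\end{bmatrix}$$
in the basis $z/\|z\|,\ \zeta/\tau$, and as zero on the orthogonal complement. Then $\|G-I\|=\delta$ and $\xi(z)=z+\|z\|\zeta$. Since $\partial R$ is locally bounded with closed graph, the reverse Fatou lemma extends (6) to every $m\in V_S$.

Let $z_0\ne0$ be an exposed point of $P_S\mathcal Z$, exposed by $m\in V_S$. Then $z_0^Tm>0$, and we scale $m$ so that $z_0^Tm=1$. By polarity, $R(m)=R(0)+1$. Every $\xi\in\partial R(m)$ therefore satisfies $\xi^Tm\ge1$ and $\xi/(\xi^Tm)\in\mathcal Z$. Applying this to (6) shows that $z/(z^Tm)\in P_S\mathcal Z$. This point has inner product one with $m$, so it equals $z_0$, and
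$$\Pr\big(z_0+\|z_0\|\zeta\in\mathcal Z\big)\ge0.9.\tag{7}$$
The same holds for $-\zeta$, so $z_0\in\mathcal Z$. By Straszewicz's theorem, a compact convex set is the closed convex hull of its exposed points. This proves (E1).

For (E2), the functions
$$f_i(z)=\max\{v_i^Te:\ e\in V_S^\perp,\ z+e\in\mathcal Z\}$$
are nonnegative, concave and upper semicontinuous on $P_S\mathcal Z$. It thus suffices to prove $M^{-1}\sum_if_i(z_0)\ge\tau\|z_0\|$ at exposed points $z_0\neq0$. In case (b), this is (7) with $\zeta=\tau v_1$.

In case (a), put $x_i=\sqrt n f_i(z_0)/\|z_0\|$. Since $\Pr(\chi^2\le n)\ge1/2$, (7) implies $\prod_i(1-Q(x_i))\ge0.8$. Hence $\sum_iQ(x_i)<1/4$. Convexity of $Q$ on $[0,\infty)$ gives $M^{-1}\sum_ix_i\ge q_M$. $\square$

### D. Building a Large Step With Few Cuts

Property (E2) supplies only small perturbations. We now accumulate them into a step whose height is exponential in the number of cuts in use. The recursion reuses cuts much as Bennett's pebbling strategy reuses memory [13].

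Consider an interval of $2L$ samples. A *state* is a pair $(T,u)$, where $T$ is a set of cuts leaving segments of length at least $\Delta$, and $u\in V_T$. There are two kinds of moves to a state $(T',u')$.

- A *free move* sets $u'=P_{T'}u$.
- A *paid move* requires $T'\setminus T=\{s\}$ and sets $u'=P_{T'}(u+th_{T,s})$ for some $t\in[0,1]$.

Moves preserve the sum of $u$ and commute with adding constants. A sequence of moves can therefore be run inside one segment of a longer interval.

Let $\psi$ equal $-1/2$ on the first $L$ samples and $1/2$ on the others. A height $J$ is *attainable at length $L$ with $\kappa$ cuts* if finite sequences of moves, with $|T|\le\kappa$ throughout, lead from $(\emptyset,0)$ to $(\{L\},J'\psi)$ with $J'$ arbitrarily close to $J$.

**Lemma 3.** Let $\ell=1$ if $\Delta=1$ and $\ell=\Delta+1$ otherwise, and put $\beta=2/\sqrt{\ell(\ell+1)}$. For every integer $j\ge0$, the height $J=\beta2^j\ell$ is attainable

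(a) at length $L=2^j\ell$ with $2j+1$ cuts;

(b) at every length $L\ge2^{j+1}\ell$ with $2j+3$ cuts.

*Proof.* (a) Here $r$ denotes the centered ramp on the interval. The target is $\beta L\psi=\beta P_{\{L\}}r$, so we track the error $d=u-\beta P_Tr$, whose sum is zero. We use the fact that cyclic products of orthogonal projectors converge to the projector onto the intersection of their ranges [14].

Let $j=0$. If $\Delta=1$, one paid move with $t=1$ suffices. Otherwise, make a free move to $\{\ell\}$. Then alternate between $\{\ell\}$ and $\{\ell+1\}$ by paid moves with $t=\beta r^Th_{T,s}$, which is at most one by (3). Since $u+th_{T,s}=d+\beta P_{T\cup T'}r$, each move maps $d$ to $P_{T'}d$. The two ranges share only the constants, so $d\to0$.

For $j\ge1$, let $T$ cut the interval into four equal parts. To *refresh* a cut $s\in T$, remove it by a free move and run the sequence for $j-1$ on the merged segment. This uses at most $2+(2j-1)$ cuts. The segment keeps its mean and acquires the step $\beta L/2$, which is also the step of $\beta P_Tr$ at $s$. Thus a refresh maps $d$ to $P_{T\setminus\{s\}}d$, up to an arbitrarily small error. Refreshing the three cuts cyclically makes $d$ arbitrarily small. A free move to $\{L\}$ completes the induction.

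(b) Put $L_0=2^j\ell$. From $(\{L\},x\psi)$, move freely to $\{L-L_0,L+L_0\}$, run (a) on the middle segment, and move freely back to $\{L\}$. Up to an arbitrarily small error, this replaces $x$ by $x+(L_0/L)(J-x)$. The iterates converge to $J$. $\square$

The next lemma runs many such sequences in parallel inside $\mathcal Z$.

**Lemma 4.** Let $\mathcal Z$ be $(\tau,M)$-expanding, and let $J>0$ be attainable at length $L$ with $\kappa$ cuts. If an integer $k\ge2M$ satisfies $(k+1)L\le N$ and $k+M(\kappa-1)\le K$, then
$$\tau^{-2}\ge\frac{J^2L}{12}\big[(k-2M+2)^3-4k\big].\tag{8}$$

*Proof.* Let $S_0=\{L,2L,\dots,kL\}$. By (E1), after replacing $\mathcal Z$ by $-\mathcal Z$ if necessary, $r^Tz$ has a nonzero maximizer $z$ on $\mathcal Z\cap V_{S_0}$.

For $1\le p<k$, let $x_p$ be the step of $z$ at $pL$. Let $B_p$ be the union of the two adjacent segments, and $\psi_p$ the copy of $\psi$ on $B_p$. Removing the cut $pL$ subtracts $x_p\psi_p$, and $r^T\psi_p=L^2/2$. So (E1) and maximality give $x_p\ge0$. Define $\rho>0$ by
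$$\|z\|^2=\rho^2\big(\tau^{-2}+J^2Lk/4\big).$$
Let $I$ be the set of odd $p<k$ with $x_p<\rho J$. The intervals $B_p$, $p\in I$, are disjoint, and $\bar z=z-\sum_{p\in I}x_p\psi_p$ lies in $\mathcal Z$ by (E1). As $|I|\le k/2$ and $\|\psi_p\|^2=L/2$, we have $\|\bar z\|\ge\rho/\tau$.

Fix a sequence of moves ending at $(\{L\},J'\psi)$ with $J'>0$. We run a copy on each $B_p$, $p\in I$, with current vector $u_p$. We keep $M$ copies active, start a new one whenever one finishes, and stop when fewer than $M$ are unfinished. The combined cut set $S$ is always admissible, since $|S|\le k+M(\kappa-1)$.

We claim that the moves can be ordered so that $\tilde z=\bar z+\rho\sum_pu_p$ stays in $\mathcal Z$. If the next move of some active copy is free, (E1) permits it. Otherwise, the $M$ pending vectors $h$ have disjoint supports and lie in $V_S^\perp$. Also $\|\tilde z\|\ge\|\bar z\|\ge\rho/\tau$, because each $u_p$ is orthogonal to $\bar z$. By (E2), for one pending $h$ there is $e\in V_S^\perp$ with $\tilde z+e\in\mathcal Z$ and $h^Te\ge\rho$. By convexity, we may shrink $e$ until $h^Te=\rho t$, where $t$ is the parameter of that move. The next cut set satisfies $S'\subseteq S\cup\{s\}$, so
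$$P_{S'}(\tilde z+\rho th)=P_{S'}(\tilde z+e)\in\mathcal Z.$$
This proves the claim.

At the end, remove all cuts inside the unfinished intervals. The result lies in $\mathcal Z\cap V_{S_0}$ and equals $\bar z$ plus $\rho J'\psi_p$ for each finished $p$. At least $|I|-M+1$ copies have finished. Maximality of $z$ and $J'\to J$ give
$$\sum_{p\in I}(\rho J-x_p)\le(M-1)\rho J.$$
The same argument applies to even $p$. Hence the values $z_{(1)},\dots,z_{(k)}$ of $z$ on its first $k$ segments satisfy $z_{(p)}-z_{(p')}\ge\rho J(p-p'-2M+2)$ for $p\ge p'$. With $k'=k-2M+2$,
$$\|z\|^2\ge\frac L4\sum_{p=1}^k\big(z_{(p)}-z_{(k+1-p)}\big)^2\ge\rho^2J^2L\,\frac{k'^3-k'}{12}.$$
The definition of $\rho$ and $k'\le k$ yield (8). $\square$

## III. PERFORMANCE LIMITS OF CONVEX PENALTIES

Our upper bounds use the fusion term of the clustered LASSO [15],
$$R_{\rm CL}(m)=\tfrac12\sum_{i<j}|m_i-m_j|,$$
whose recovery of level sets from direct observations was analyzed in [16].

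**Theorem 1.** For all $K\ge1$, $\Delta\ge1$ and $N\ge16\Delta$,
$$cN\min\Big\{2^K,\frac{N^2}{\Delta^2}\Big\}\le n^*(N,K,\Delta)\le C\frac{N^3}{\Delta^2}\ln(2K\Delta).$$
The upper bound is achieved by $R_{\rm CL}$.

*Proof. Lower bound.* By Lemma 2(a), it suffices to show that every $(\tau,1)$-expanding set satisfies
$$\tau^{-2}\ge cN\min\{2^K,N^2/\Delta^2\}.\tag{9}$$

Suppose $K\ge5$. Take $L=\lfloor N/4\rfloor\ge2\ell$ and the largest $j$ with $2j+5\le K$ and $2^{j+1}\ell\le L$. Lemma 3(b) provides a height with
$$J^2\ge4^j\ge\min\{2^{K-6},(L/(4\ell))^2\}.$$
Lemma 4 with $M=1$ and $k=3$ gives $\tau^{-2}\ge J^2L$, which implies (9).

Suppose $K\le4$, and put $s=\lfloor N/2\rfloor$. Let $z\ne0$ have maximal norm in $\mathcal Z\cap(V_{\{s\}}\cup V_{\{s+1\}})$. Name these two cut sets $T$ and $T'=\{s'\}$ so that $z\in V_T$. The step $x$ of $z$ satisfies $\|z\|^2\ge x^2N/5$.

The vector $h=h_{T,s'}$ has modulus at least $1/\sqrt2$ at sample $s+1$ and vanishes on the other segment of $T$. Hence $z+th\in V_{T'}$ for some $t$ with $|t|\le\sqrt{10/N}\,\|z\|$. By (E1), (E2) and convexity, $P_{T'}(z+t'h)\in\mathcal Z$ whenever $|t'|\le\tau\|z\|$. If $\tau^2>10/N$, we obtain a vector longer than $z$ by taking $t'=t$ when $x\neq0$, and any small $t'\ne0$ when $x=0$. So $\tau^2\le10/N$, and (9) holds again.

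*Upper bound.* The function $R_{\rm CL}$ is the support function of the permutations of $r$. Let $V$ consist of the vectors that are constant on each maximal set $B$ of equal entries of $m^*$. Then $\partial R_{\rm CL}(m^*)$ is a vector $z\in V$ plus a product of centered permutohedra, one for each $B$, and
$$\|z\|^2=\|r\|^2-\sum_B(|B|^3-|B|)/12.\tag{10}$$
By Rado's theorem [17], the centered permutohedron on $b=|B|$ coordinates consists of the zero-sum vectors $e$ with $\sum_{i\in A}e_i\le a(b-a)/2$ for all $A\subset B$, where $a=|A|$. Let $h_A$ be the unit vector along $\mathbf 1_A-(a/b)\mathbf 1_B$. Lemma 1(b) gives consistency provided that
$$h_A^T(\xi(z)-z)<\tfrac12\sqrt{ab(b-a)}\tag{11}$$
for every $B$ and every nonempty proper subset $A$ of $B$.

Put $b_0=\max\{2,\Delta\}$ and
$$\alpha=\frac{\ln(20(K+1)b_0^3)}{b_0(b_0-1)},\qquad n_0=\tfrac23\alpha N^3.$$
Given $\chi^2\ge n_0$, (4) and (10) show that (11) fails with probability at most $\exp(-\alpha ab(b-a))$. Only sets with $b\ge b_0$ matter. For these, $\alpha b(b-1)\ge\ln(20(K+1)b^3)$, because $b(b-1)/\ln b$ is increasing. Using $\binom ba\le b^{2a(b-a)/b}$ and $a(b-a)\ge b-1$, we get
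$$\sum_{a=1}^{b-1}\binom ba\exp(-\alpha ab(b-a))\le b^3\exp(-\alpha b(b-1))\le\frac1{20(K+1)}.$$
There are at most $K+1$ sets $B$. For $n=N+\lfloor(\sqrt{n_0}+7)^2\rfloor$, Chebyshev's inequality gives $\Pr(\chi^2<n_0)\le2/49$. The total failure probability is below $0.1$, so
$$n^*\le N+(\sqrt{n_0}+7)^2,\tag{12}$$
which implies the stated bound. $\square$

Thus Theorem 1 is tight up to the factor $\ln(2K\Delta)$ once $K\ge2\log_2(N/\Delta)$. For larger $K$, running many sequences in parallel shows that the factor $\ln K$ is also necessary.

**Theorem 2.** Let $N\to\infty$ with $K\le N/\Delta$ and $\ln K/\ln(\Delta\ln N)\to\infty$. With $\ell$ and $b_0$ as above,
$$\frac{2-o(1)}{3\ell(\ell+1)}\le\frac{n^*(N,K,\Delta)}{N^3\ln K}\le\frac{2+o(1)}{3b_0(b_0-1)}.$$
In particular, $n^*\sim\frac13N^3\ln K$ if $\Delta=1$, and $n^*\sim\frac23N^3\Delta^{-2}\ln K$ if $\Delta\to\infty$.

*Proof.* The upper bound is (12). For the lower bound, since $\ell\le2N/K$, we can choose $L=2^j\ell\in[2N/K,4N/K)$. Put $k=\lfloor N/L\rfloor-1$ and $M=\lfloor K/\ln^2N\rfloor$. Then $k\le K/2$, and $2jM\le K/2$ for large $N$. Moreover, $M=o(k)$, $kL\sim N$ and $q_M^2\sim2\ln K$. Lemmas 2(a), 3(a) and 4 give
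$$n^*\ge(1-o(1))\,q_M^2\beta^2N^3/12,$$
as required. $\square$

For deterministic matrices, the threshold can be found exactly at every length.

**Theorem 3.** Let $N\ge3$ and $\delta_N=\sqrt{6/(N^3-N)}$. If $\delta<\delta_N$, then $R_{\rm CL}$ is consistent for all $m^*\in\mathbb R^N$ and all $\Phi$ with $\|\Phi^T\Phi-I\|\le\delta$. If $\delta>\delta_N$, no convex $R:\mathbb R^N\to\mathbb R$ has this property.

*Proof.* Note that $\delta_N^{-2}=2\|r\|^2$. Let $\delta<\delta_N$. Condition (11) is vacuous unless some $|B|\ge2$, and then $\|z\|^2\le\|r\|^2-1/2$ by (10). Now (5) gives $\|\xi(z)-z\|<1/\sqrt2$, which implies (11).

Conversely, suppose that $R$ has the property, where we may assume $0<\delta<1$. Apply Lemma 2(b) with every set admissible. After a change of sign if necessary, $r^Tz$ has a nonzero maximizer $z$ on $\mathcal Z$.

Let $S$ contain all cuts except $i$, so that $h=h_{S,i}$ spans $V_S^\perp$. Then $P_Sz+\tau\|P_Sz\|h\in\mathcal Z$, and maximality gives $h^Tz\ge\tau\|P_Sz\|$. Equivalently, $z_{i+1}-z_i\ge\sqrt2\,\delta\|z\|$. As this holds for every $i$,
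$$\|z\|^2\ge\frac1N\sum_{i<j}(z_j-z_i)^2\ge2\delta^2\|z\|^2\|r\|^2.$$
Hence $\delta\le\delta_N$. $\square$

At $N=250$, a length used in the experiments of [4], the threshold is about $6.2\times10^{-4}$. Restricting to $\Delta=2$ and $K=\lceil2\log_2N\rceil$ gains at most a constant factor, by Lemma 2(b) and (9).

## IV. COMPARISON WITH NFL

We now consider $R_w(m)=\sum_iw_i|m_{i+1}-m_i|$ with $w_i\ge0$. NFL corresponds to $w_i=\sqrt{i(N-i)/N}$. It turns out to be optimal in order within this family, but it needs order $N^2$ times as many measurements as $R_{\rm CL}$.

**Theorem 4.** Let $\Delta=2$, let $K$ be unrestricted, and let $N$ be even and sufficiently large.

(a) NFL succeeds with $n\ge CN^5\ln N$ measurements. It is also consistent for every signal whenever $\|G-I\|\le N^{-5/2}$.

(b) No fixed weights succeed with fewer than $cN^5\ln N$ measurements.

(c) There is a $\Phi$ with $\|G-I\|\le CN^{-5/2}$ at which every $R_w$, even with weights chosen from $\Phi$, is inconsistent for some admissible signal.

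*Proof.* The set $\mathcal Z$ of Lemma 2 is $\{D^Tu:|u_i|\le w_i\}$. The subdifferential at $m^*$ additionally requires $u_i=w_i\operatorname{sgn}(Dm^*)_i$ on $S$. With $u_0=u_N=0$, the projector $P_S$ replaces $u$ by its linear interpolant $\bar u$ through $S\cup\{0,N\}$ [2].

Any $e\in V_S^\perp$ equals $D^Tv$ with $v=0$ on $S$. If $i\notin S$ splits its segment into lengths $a$ and $b$, then
$$v_i=\sqrt{ab/(a+b)}\;h_{S,i}^Te.\tag{13}$$

(a) We quantify the concavity argument of [4]. The function $\sqrt{x(N-x)/N}$ has second derivative at most $-2N^{-3/2}$, so $|\bar u_i|\le w_i-abN^{-3/2}$ off $S$. Also, $z=D^T\bar u$ satisfies $\|z\|\le2\|w\|<N$. By (13) and Lemma 1(b), it suffices that
$$|h_{S,i}^T(\xi(z)-z)|<\sqrt2N^{-3/2}\quad\text{for all }i\notin S.$$
The first claim follows from (4) and a union bound, and the second from (5).

(b) Put $N'=N/2$, $\omega_p=w_{2p}$, $\omega_0=\omega_{N'}=0$ and $\gamma_p=2\omega_p-\omega_{p-1}-\omega_{p+1}$. If $R_w$ succeeds, (E1) gives $\gamma_p\ge0$ and $\Omega=\max_p\omega_p>0$. By concavity, $\omega_p\ge\Omega/4$ on the middle half of the indices.

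Let $M=\lfloor\sqrt{N'}\rfloor$ and $\tau=q_M/\sqrt n$. Take any set $I\subset\{1,\dots,N'-1\}$ of $M$ indices of equal parity, and let $S=\{2p:0<p<N',\ p\notin I\}$. Set $u_{2p}=\omega_p$ at the neighbors of $I$ and $u_{2p}=(-1)^p\omega_p$ at the other $p\notin I$. Then $z=D^T\bar u\in\mathcal Z$ by (E1), and the alternating signs give $\|z\|\ge c\Omega\sqrt N$.

Apply (E2) to the vectors $h_{S,2p}$, $p\in I$. By (13), some $p\in I$ has $\gamma_p/2\ge\tau\|z\|$. Hence $\gamma_p\ge c\tau\Omega\sqrt N$ for all but $2M$ indices. For $p_0=\lfloor N'/2\rfloor$,
$$\Omega\ge\omega_{p_0}=\sum_p\frac{\min\{p,p_0\}\,(N'-\max\{p,p_0\})}{N'}\,\gamma_p\ge c\tau\Omega N^{5/2}.$$
Since $q_M^2\ge c\ln N$, the claim follows.

(c) Let $D_0$ be the difference matrix on $\mathbb R^{N'}$, and $\phi_p=\sin(\pi p/N')$. Let $W$ be a symmetric $N'\times N'$ matrix with independent standard normal entries on and above the diagonal. Then $\mathbb E\|W\|\le C\sqrt N$, and $(D_0WD_0^T)_{pp'}\sim\mathcal N(0,4)$ for $|p-p'|\ge2$. Comparing expectations, some realization of $E=W/\|W\|$ satisfies
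$$\sum_{|p-p'|\ge2}|(D_0ED_0^T)_{pp'}|\,\phi_p\phi_{p'}\ge c\sqrt N\|\phi\|^2.$$
Put $G_0=(I+\theta E)^{-1}$ and $H=D_0G_0^{-1}D_0^T$. If $\theta$ is a sufficiently large constant multiple of $N^{-5/2}$, then
$$\sum_pH_{pp}\phi_p^2-\sum_{p\ne p'}|H_{pp'}|\phi_p\phi_{p'}\le\Big(\frac{\pi^2}{N'^2}+C\theta-c\theta\sqrt N\Big)\|\phi\|^2<0.\tag{14}$$
Let $U:\mathbb R^{N'}\to\mathbb R^N$ repeat each entry twice and divide by $\sqrt2$. Choose $\Phi$ with $G=UG_0U^T+I-UU^T$, so that $\|G-I\|\le2\theta$.

Suppose that $R_w$ is consistent for all admissible signals. By Lemma 1(c), every $\omega_p$ with $0<p<N'$ is positive. Fix such a $p$, and take a signal with steps of arbitrary signs at all even cuts except $2p$. Lemma 1(a) gives $GUx_0=D^Tu\in\partial R_w(m^*)$ with $(D_0x_0)_p=0$. Multiplying by $D_0G_0^{-1}U^T$ yields $\sum_{p'}H_{pp'}u_{2p'}=0$. The signs are arbitrary and $|u_{2p}|\le\omega_p$, so
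$$H_{pp}\omega_p\ge\sum_{p'\ne p}|H_{pp'}|\omega_{p'}.$$
Multiply by $\phi_p^2/\omega_p$ and sum over $p$. The arithmetic–geometric mean inequality then contradicts (14). $\square$

In particular, part (c) covers weights obtained by normalizing the columns of the actual LASSO design.

## V. CONCLUSION

We have determined how far the small-noise consistency of NFL extends to indirect measurements. With a fixed convex penalty and segments as short as two samples, logarithmically many change points already require order $N^3$ Gaussian measurements. For unrestricted signals, the clustered LASSO attains both the optimal number $\frac13N^3\ln N$ asymptotically and the exact tolerance to perturbations of the Gram matrix. When $K$ is much smaller than $\log(N/\Delta)$, the two bounds of Theorem 1 do not match, and the true order of $n^*$ remains open.
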